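# Universal Trees for the Minimum Weight k-Fold Bibranching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be a digraph with $n$ nodes, $m$ arcs, a node bipartition $S\sqcup T$, and non-negative integer arc weights and capacities. A *$k$-fold bibranching* is a multiset of arcs, within the capacities, that leaves every non-empty subset of $S$ and enters every non-empty subset of $T$ at least $k$ times. As the $S$–$T$ arcs vary, exponentially many of these constraints may each become indispensable.

We prove that there is nevertheless a tree on each side such that the constraints of its subtrees determine the minimum weight, whatever the $S$–$T$ arcs are. Each tree is computable in polynomial time from $k$ and the weighted, capacitated arcs inside its own side. Given the trees, the minimum weight is the cost of one circulation problem with $O(m+n\log n)$ arcs.

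Adapting a recent sampling method for arborescences, we also obtain a Monte Carlo algorithm that finds a minimum weight $k$-fold bibranching in $m^{1+o(1)}\log^{O(1)}(kW)$ time (where $W\ge2$ bounds the weights).

**Keywords** Bibranching · Arborescence packing · Subtree hypergraph · Solid set · Minimum cost flow

## 1 Introduction

We write $VG$ for the node set and $AG$ for the arc set of a digraph $G$, and put $n:=|VG|$, $m:=|AG|$. Parallel arcs are allowed, loops are not, and $n\le m$.

Fix a partition of $VG$ into non-empty *sides* $S$ and $T$. An arc *covers* a set $X\subseteq S$ if it leaves $X$, and a set $X\subseteq T$ if it enters $X$. Let $\delta(X)$ be the set of arcs covering $X$. A *bibranching* is an arc set that covers all non-empty subsets of both sides.

Given an integer $k\ge1$ and capacities $c\colon AG\to\mathbb Z_+$, a *$k$-fold bibranching* is an integer vector $x$ with $0\le x\le c$ and $x(\delta(X))\ge k$ for all these subsets. Schrijver [12] proved that such a multiset splits into $k$ bibranchings. For unit capacities, it is an arc set that remains a bibranching after the loss of any $k-1$ arcs. Our subject is the following problem:

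(kBB) Given $G$, $S$, $T$, $k$, $c$, and weights $w\colon AG\to\mathbb Z_+$, find a $k$-fold bibranching $x$ minimizing $w(x):=\sum_a w(a)x(a)$.

Let $W\ge2$ be an upper bound on the weights. For $k=1$, Keijsper and Pendavingh [9] solved the problem in $O(\min(|S|,|T|)(m+n\log n))$ time, and Babenko [1] in $O(m\sqrt n\log n\log(nW))$ time. For $|S|=1$ one gets the minimum weight $k$-arborescence problem. Zhou [18] solves it in $\tilde O(km+k^4n)$ time, and a randomized $m^{1+o(1)}$ bound for unit capacities and polynomially bounded weights appears in [19]. For (kBB) in full generality we know of no earlier method beyond general linear programming and submodular optimization.

Babenko's algorithm maintains a laminar family of subsets of the sides, which it keeps contracting and expanding as it works through the $S$–$T$ arcs. His concluding section remarks that bibranchings do not appear to reduce to network flows. This leads to our question: *how much of the dual structure of one side can be fixed before the $S$–$T$ arcs are known?*

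For $k\ge2$ no laminar family can be fixed in advance. Let $T$ consist of a node $t$ and $2k-2$ *leaves*. For each leaf $v$ take an arc $(t,v)$ of capacity $k$ and an arc $(v,t)$ of capacity 1, both of weight 0. Now choose a set $J$ of $k-1$ leaves and put $S:=\{s\}$. Join $s$ to each node of $J$ by an arc of weight 0 and capacity $k$, and to $t$ by an arc of weight 1 and capacity 1. The arcs of weight 0 satisfy every constraint except that of $T-J$. Thus each of $\binom{2k-2}{k-1}$ sets is indispensable for some choice of the $S$–$T$ arcs.

All these sets, however, are subtrees of the star centered at $t$. Our main result is that such a tree always exists. From $k$ and the weighted, capacitated digraph $G[T]$ one can compute in polynomial time a tree on $T$ whose subtree constraints determine the minimum weight for *all* choices of the $S$–$T$ arcs (Theorems 1 and 2). The order of quantifiers is the point. For one instance a suitable tree exists trivially, since some optimal dual solution has laminar support.

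The two trees turn (kBB) into a circulation problem with $O(m+n\log n)$ arcs, in which the $S$–$T$ arcs appear unchanged (Theorem 3). It also follows that the minimum weight of $k$ branchings, as a function of the numbers of roots allowed at the nodes, is the cost function of one fixed flow network (Corollary 1). Takazawa [15] proved that minimum weight packings of $k$ branchings define an M$^\natural$-convex function of the roots. A network representation is a stronger property, in the same way that being a gammoid is stronger than being a matroid.

The closest earlier results are unweighted. Ito et al. [7] showed that the minimal sets of in-degree less than $k$ are subtrees of a tree. Bárász, Becker, and Frank [2] extended this to *solid* sets, whose in-degree is smaller than that of all their non-empty proper subsets, and computed the tree in polynomial time. This settles the case of zero weights in $G[T]$, where only feasibility matters. We borrow their term, the counting pattern behind Lemma 4, and the last step of the proof of Theorem 2. With weights, the arcs in use change with the roots, so there is no single in-degree function to work with. The new ingredients are a notion of solidity defined through optimal solutions on smaller sets, and the proof that these solid sets suffice.

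Finally, a single instance of (kBB) can be solved without universal trees, by a Monte Carlo algorithm that computes $O(\log(mkW))$ minimum cost circulations (Theorem 4). This part adapts known ideas. The one-sided network for a given tree and the random improvement of the tree are due to Fleischmann, Li, Saranurak, and Wang [6], and their use with costs is due to [19]. We join two such networks through the $S$–$T$ arcs, and allow $k$ and $c$ to be given in binary.

Section 2 sets up the linear programs. Section 3 proves that the trees exist, and Sect. 4 constructs them. Section 5 describes the network, Sect. 6 gives the randomized algorithm, and Sect. 7 lists open questions.

## 2 Preliminaries

For a node set $X$, let $\gamma(X)$ be the set of arcs with both ends in $X$. Vectors are extended to sets by summation, and $\chi^U$ is the incidence vector of $U$. We delete all $T$–$S$ arcs, as they cover nothing, and assume without loss of generality that $c\le k$.

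A *tree on* a set $V$ is any undirected tree with node set $V$; its edges need not come from $G$. A *subtree* is a non-empty node set that induces a connected subgraph of the tree. A family of non-empty sets is *intersecting* if it contains $X\cap Y$ and $X\cup Y$ for any two members $X,Y$ that meet. The subtrees of a tree form such a family.

The linear relaxation of (kBB) is

$$
\begin{aligned}
\text{minimize}\quad & w(x)\\
\text{subject to}\quad & 0\le x\le c,\\
& x(\delta(X))\ge k\quad\text{for each non-empty } X\subseteq S \text{ or } X\subseteq T.
\end{aligned}\tag{2.1}
$$

We use three classical facts.

(F1) (Edmonds [4]) A digraph has $k$ arc-disjoint spanning arborescences rooted at $\rho$ if and only if at least $k$ arcs enter every non-empty node set avoiding $\rho$.

(F2) (Schrijver [12]; see [13, Chap. 54]) The polytope of (2.1) has integer vertices.

(F3) (Duchet, Flament, Slater; see [5, 14]) The members of a family of non-empty subsets of $V$ are subtrees of some tree on $V$ if and only if every pairwise intersecting subfamily has a common element and the intersection graph of the family is chordal.

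Once $x$ is fixed on the $S$–$T$ arcs, the two sides become independent. Side $T$ then sees only a *supply* $r\colon T\to\mathbb Q_+$, where $r(v)$ is the total value on the $S$–$T$ arcs entering $v$. For vectors $x$ on the arcs of $G[T]$, put

$$
f(r):=\min\bigl(w(x): 0\le x\le c,\ \ x(\delta(X))+r(X)\ge k\ \text{ for each } \emptyset\ne X\subseteq T\bigr),
$$

with $f(r):=\infty$ if there is no such $x$. For a tree $H$ on $T$, define $f_H(r)$ in the same way, keeping the constraints of the subtrees of $H$ only. Call $H$ *universal* if $f_H(r)=f(r)$ for every supply $r$. Universal trees on $S$ are defined by reversing all arcs.

It is convenient to remove infeasibility and ties. Let $D$ be obtained from $G[T]$ by adding a node $\rho$ and, for each $v\in T$, a *spare* arc $(\rho,v)$ of weight 0 and capacity $k$. From here to the end of Sect. 4, $\delta$ refers to $D$. Order the vectors on $AD$ lexicographically: first by their total on the spare arcs, then by weight, and then by their coordinates in a fixed order.

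All programs below have 0,1 constraint matrices. Hence every edge of their polytopes is parallel to an integer vector with entries of magnitude at most $|AD|!$. Combine the above criteria, using decreasing powers of a large integer as coefficients. This gives a strictly positive integer vector $\omega$, of polynomial length, such that on each of these polytopes the lexicographic minimum is the unique minimizer of $\omega$. The same $\omega$ serves for all right-hand sides.

For a non-empty $U\subseteq T$, let $A_U$ be the set of arcs of $D$ with heads in $U$. Let $P(U,r)$ be the program

$$
\begin{aligned}
\text{minimize}\quad & \omega(x)\\
\text{subject to}\quad & x\colon A_U\to\mathbb R,\quad 0\le x\le c,\\
& x(\delta(X))+r(X)\ge k\quad\text{for each non-empty } X\subseteq U.
\end{aligned}\tag{2.2}
$$

It is feasible because of the spare arcs. Denote its unique optimum, extended by zeros outside $A_U$, by $x_U^r$, and put $x_U:=x_U^0$. For a family $\mathcal C$, let $P_{\mathcal C}(U,r)$ be the relaxation that keeps only the constraints with $X\in\mathcal C$.

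For integer $r$ the vector $x_U^r$ is integer. Indeed, merge the nodes outside $U$ into one node, and join it to each $v\in U$ by a new arc of capacity $r(v)$. Then (2.2) describes the face of a polytope (2.1) on which the new arcs are saturated. For the same reason, a finite value $f(r)$ is attained by an integer vector when $r$ is integer.

A dual solution of $P_{\mathcal C}(U,r)$ is a non-negative function $\pi$ on the members of $\mathcal C$ contained in $U$. Its *reduced weights* are $\omega_\pi(a):=\omega(a)-\sum(\pi(X):a\in\delta(X))$, and its value is

$$
\sum_X\pi(X)(k-r(X))+\sum_{a\in A_U}c(a)\min(\omega_\pi(a),0).
$$

A feasible $x$ is optimal if and only if some $\pi$ satisfies the following conditions, in which case every optimal $\pi$ does:

(CS1) $\omega_\pi(a)>0$ implies $x(a)=0$, and $\omega_\pi(a)<0$ implies $x(a)=c(a)$.

(CS2) $\pi(X)>0$ implies $x(\delta(X))+r(X)=k$.

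If $\mathcal C$ is intersecting, some optimal $\pi$ has laminar support. To see this, take an optimal $\pi$ that maximizes $\sum\pi(X)|X|^2$ among the optimal solutions with the same total $\sum\pi(X)$. If two sets of its support meet without being nested, move a small amount from both to their intersection and their union. This keeps the first sum of the dual value and decreases no reduced weight, contrary to the choice of $\pi$.

## 3 Solid Sets

We first examine how the optimum on a set $U$ reacts to additional supply. Replace each arc $a\in A_U$ by $c(a)$ parallel copies. Call a set of copies *independent* if its part in $\gamma(U)$, with directions ignored, is a union of $k$ forests. This defines a matroid in which no copy of an arc of $\delta(U)$ lies in a circuit.

**Lemma 1** *Let $r$ be integer, and put $d(v):=\max(k-r(v),0)$ for $v\in U$. Every independent set with in-degree vector $d$ is feasible for $P(U,r)$, and $x_U^r$ is the multiplicity vector of such a set.*

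*Proof* In such a set, at least $d(X)-k(|X|-1)\ge k-r(X)$ arcs enter any non-empty $X\subseteq U$.

For the second claim, take the arcs with multiplicities $x_U^r$, merge the nodes outside $U$ into a root, and add $r(v)$ extra arcs from the root to each $v$. By (F1) there are $k$ disjoint spanning arborescences. Whenever one of them enters a node by an ordinary arc while an extra arc to that node is unused, substitute the extra arc. In the end the ordinary arcs in use form an independent set with in-degree vector $d$. Its multiplicity vector is feasible and does not exceed $x_U^r$. Since $\omega>0$, the two vectors are equal. □

The next statement is a form of the augmenting path property of weighted matroid intersection; compare [18, Theorem 4.2 and Lemma 4.3].

**Lemma 2** *Let $r$ be integer, let $u\in U$, and put $r':=r+\chi^{\{u\}}$. The restriction of $x_U^r-x_U^{r'}$ to $\delta(U)$ is either zero or the incidence vector of one arc.*

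*Proof* If $r(u)\ge k$, the two programs have the same feasible set. Otherwise, Lemma 1 gives independent sets $I$ and $J$ that represent $x_U^r$ and $x_U^{r'}$ and have in-degree vectors $d$ and $d':=d-\chi^{\{u\}}$.

We exchange elements between $I$ and $J$. Throughout, both sets stay independent, and for some node $v$ their in-degree vectors are $d'+\chi^{\{v\}}$ and $d-\chi^{\{v\}}$, respectively. Initially $v=u$.

More elements of $I$ than of $J$ enter $v$, so some $e\in I-J$ enters $v$. If $J+e$ is independent, move $e$ from $I$ to $J$ and stop. Otherwise, let $C$ be the circuit in $J+e$. As $I-e$ does not span $e$, it fails to span some $e'\in C-e$. Then $e'\in J-I$, and both $I-e+e'$ and $J+e-e'$ are independent. Make this exchange, and let $v$ be the head of $e'$. The symmetric difference of $I$ and $J$ shrinks, so the process stops.

At the end $J$ has in-degree vector $d$ and $I$ has in-degree vector $d'$. The sum of their $\omega$-weights has not changed. By Lemma 1 both are optimal, so the final $J$ represents $x_U^r$. All elements that $J$ gained or lost lay in circuits, apart from the last one gained. Only that last element can belong to $\delta(U)$. □

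**Lemma 3** *Let $\emptyset\ne Y\subseteq U\subseteq T$ and $E\subseteq\delta(Y)\cap\delta(U)$. For every supply $r$,*

$$
x_Y(E)\le x_U^r(E)+r(Y).
$$

*Proof* Multiplying $k$, $c$, and $r$ by a common factor multiplies all optima by that factor, so we may assume that $r$ is integer.

In the program for $Y$, raise the supply from 0 to $r$ in $r(Y)$ unit steps. By Lemma 2, $x_Y(E)\le x_Y^r(E)+r(Y)$.

In the program for $U$, start from $r$ and raise the supply of each node of $U-Y$ until it is at least $k$. The constraints of sets meeting $U-Y$ become void, so the optimum becomes $x_Y^r$. By Lemma 2, no step increases a value on $\delta(U)$. Hence $x_Y^r(E)\le x_U^r(E)$. □

We now come to the central definition. A non-empty set $X\subseteq T$ is *solid* if

$$
\sum_{Y\in\mathcal Y}x_Y(\delta(X))<k \tag{3.1}
$$

for every family $\mathcal Y$ of pairwise disjoint non-empty proper subsets of $X$. Informally, however $X$ is broken into pieces, the pieces optimizing separately do not buy enough arcs into $X$. Singletons are solid. The definition involves no supply.

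**Lemma 4** *There is a tree on $T$ in which every solid set is a subtree.*

*Proof* Suppose that a condition of (F3) fails. We claim that there are solid sets $X_1,\dots,X_l$ and pairwise disjoint non-empty sets $Y_1,\dots,Y_l$ such that each $Y_i$ is an intersection of sets $X_j$ that contain it properly.

If the first condition fails, take a minimal pairwise intersecting family $X_1,\dots,X_l$ without a common element. Then $l\ge3$, and we put $Y_i:=\bigcap_{j\ne i}X_j$. If the second condition fails, take a chordless cycle $X_1,\dots,X_l$ with $l\ge4$ and put $Y_i:=X_i\cap X_{i+1}$, with indices modulo $l$. In both cases the sets $Y_i$ are non-empty and disjoint. Each $X_j$ contains at least two of them, so the inclusions are proper.

An arc entering $Y_i$ must enter some $X_j$ that properly contains $Y_i$. Therefore, by (3.1),

$$
lk\le\sum_i x_{Y_i}(\delta(Y_i))\le\sum_j\ \sum_{i:\,Y_i\subsetneq X_j}x_{Y_i}(\delta(X_j))<lk,
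$$

a contradiction. □

**Lemma 5** *Let $\emptyset\ne U\subseteq T$, and let $\mathcal C$ be an intersecting family containing all solid subsets of $U$. For every supply $r$, the optimum of $P_{\mathcal C}(U,r)$ is $x_U^r$.*

*Proof* We use induction on $|U|$. Let $x$ be the optimum of $P_{\mathcal C}(U,r)$, which is a rational vector, and let $\pi$ be an optimal dual solution with laminar support. The function $\sigma(X):=x(\delta(X))+r(X)$ is submodular on the subsets of $U$. Call a non-empty set $X$ *violated* if $\sigma(X)<k$. It suffices to show that no set is violated, so suppose that one is.

*Step 1: the set $U$ itself is violated.* Let $Q$ be a minimal member of $\operatorname{supp}(\pi)\cup\{U\}$ that contains a violated set. Let $X$ be a maximal violated subset of $Q$.

Every $Z\in\operatorname{supp}(\pi)$ that meets $X$ either contains $X$ or is contained in $X$. This is clear if $Z\supseteq Q$. Otherwise $Z\subsetneq Q$ by laminarity, so $X\cap Z$ is not violated. Since $\sigma(Z)=k$ by (CS2),

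$$
\sigma(X\cup Z)\le\sigma(X)+\sigma(Z)-\sigma(X\cap Z)<k.
$$

The maximality of $X$ then gives $Z\subseteq X$.

Let $\pi'$ be the restriction of $\pi$ to the subsets of $X$. We have $\omega_{\pi'}\ge\omega_\pi$ on $A_X$, with equality on $\gamma(X)$ by the previous paragraph. For $a\in A_X$ put $x'(a):=0$ if $\omega_{\pi'}(a)>0$, and $x'(a):=x(a)$ otherwise. By (CS1), this changes only arcs of $\delta(X)$. Turn the removed amounts into supply:

$$
r'(v):=r(v)+x(\delta(v))-x'(\delta(v))\qquad(v\in X).
$$

Then $x'(\delta(Y))+r'(Y)=\sigma(Y)$ for all $Y\subseteq X$. Thus $x'$ is feasible for $P_{\mathcal C}(X,r')$, and the pair $x',\pi'$ obeys (CS2). It also obeys (CS1), since $\omega_{\pi'}(a)<0$ implies $\omega_\pi(a)<0$ and hence $x'(a)=x(a)=c(a)$.

So $x'$ is the optimum of $P_{\mathcal C}(X,r')$, although it fails the constraint of $X$. By induction, this is possible only if $X=U$.

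*Step 2: the set $U$ is solid.* Since $U$ is violated, $U\notin\mathcal C$. The family $\mathcal C$ is intersecting and contains the singletons of $U$. Its maximal members inside $U$ therefore partition $U$ into proper subsets $U_1,\dots,U_p$.

For every non-empty $Y\subseteq U$, the relaxed program on $Y$ splits into independent programs on the non-empty sets $Y\cap U_i$. By induction,

$$
x=\sum_i x_{U_i}^r,\qquad\text{and}\qquad x_Y=\sum_i x_{Y\cap U_i}\quad\text{for } Y\subsetneq U,
$$

where terms with $Y\cap U_i=\emptyset$ are omitted. Apply Lemma 3 to $Y\cap U_i\subseteq U_i$, taking for $E$ the arcs of $\delta(U)$ with heads in $Y\cap U_i$. Summing over $i$, we get for each non-empty $Y\subsetneq U$

$$
x_Y(\delta(U))\le x(\delta(U)\cap A_Y)+r(Y).
$$

Over any family of disjoint sets $Y$, the right-hand sides add up to at most $\sigma(U)<k$. Hence $U$ is solid, which contradicts $U\notin\mathcal C$. □

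**Theorem 1** *For every $k\ge1$ and all non-negative integer weights and capacities on $G[T]$, there is a universal tree on $T$. More precisely, every tree in which all solid sets are subtrees is universal.*

*Proof* Let $H$ be such a tree; one exists by Lemma 4. Clearly $f_H\le f$. Suppose that $f_H(r)<\infty$, and let $\mathcal C$ be the family of subtrees of $H$. The optimum of $P_{\mathcal C}(T,r)$ is lexicographically minimal, so it avoids the spare arcs and has weight $f_H(r)$. By Lemma 5 it satisfies the constraints of all subsets of $T$. Hence $f(r)\le f_H(r)$. □

## 4 Constructing the Tree

There may be exponentially many solid sets, so we compute only the connected components they form. The *blocks* of a non-empty set $U\subseteq T$ are the connected components of the hypergraph of solid subsets of $U$. Call $U$ *linked* if it has just one block, and *exact* if $x_U(\delta(U))=k$. Blocks are linked. Singletons are linked and, by Lemma 1, exact.

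For a partition $\mathcal P$ of $U$, put $x_{\mathcal P}:=\sum_{Z\in\mathcal P}x_Z$. A non-empty union $X$ of parts is *deficient* if $x_{\mathcal P}(\delta(X))<k$.

**Lemma 6** *Let all parts of $\mathcal P$ be exact. If a solid set $X\subseteq U$ meets at least two parts, then the union of the parts it meets is deficient.*

*Proof* Let these parts be $Z_1,\dots,Z_p$, with union $Z$. Put $Y_i:=X\cap Z_i$, and let $E_i$ be the set of arcs from $X-Y_i$ to $Y_i$. These arcs enter $Z_i$ but not $Z$. Lemma 3 with $r=0$ gives

$$
x_{Z_i}(E_i)\ge x_{Y_i}(E_i)\ge k-x_{Y_i}(\delta(X)).
$$

By exactness and (3.1),

$$
x_{\mathcal P}(\delta(Z))\le\sum_i\bigl(k-x_{Z_i}(E_i)\bigr)\le\sum_i x_{Y_i}(\delta(X))<k.\qquad\square
$$

**Lemma 7** *Every linked set is exact.*

*Proof* Let $U$ be linked, and let $\pi$ be an optimal dual solution of $P(U,0)$ with laminar support. Partition $U$ into the maximal sets of the support and the remaining singletons.

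For each part $Z$, the restriction of $x_U$ to $A_Z$ is feasible for $P(Z,0)$. Together with the restriction of $\pi$ to the subsets of $Z$, it obeys (CS1) and (CS2), so it equals $x_Z$. Each part is thus exact, by (CS2) or because it is a singleton. No union of parts is deficient, since $x_U$ is feasible. By Lemma 6, no solid subset of $U$ meets two parts. As $U$ is linked, it is the only part. □

**Lemma 8** *The blocks of $U$ can be found in polynomial time.*

*Proof* We maintain a partition $\mathcal P$ of $U$ into linked sets, starting with the singletons. If there is no deficient union, then by Lemmas 6 and 7 the parts are the blocks.

Otherwise, take an inclusion-wise minimal deficient union $X$. It consists of at least two parts. We claim that $X$ is linked, so these parts may be merged.

Suppose that $X$ has blocks $C_1,\dots,C_q$ with $q\ge2$. Each $C_j$ is a union of parts and, by minimality, contains no deficient union. By Lemma 6 it is a single part. The non-empty subsets of the sets $C_j$ form an intersecting family that contains all solid subsets of $X$. Lemma 5 now gives $x_X=\sum_jx_{C_j}$. Hence $x_{\mathcal P}(\delta(X))=x_X(\delta(X))\ge k$, a contradiction.

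There are fewer than $|U|$ merges. Each vector $x_Z$ can be computed in polynomial time, since the separation problem for (2.2) is a minimum cut problem. To test whether a given union of parts contains a deficient one, contract the parts and compute one minimum cut per part. Discarding parts one at a time then yields a minimal deficient union. □

**Theorem 2** *A universal tree on $T$ can be computed from $k$ and the weighted, capacitated digraph $G[T]$ in deterministic polynomial time.*

*Proof* We finish as in [2]. Assume that $|T|\ge2$, and let $\mathcal B$ consist of the blocks of $T-v$ for all $v\in T$. Each member of $\mathcal B$ is a connected union of solid sets, and hence a subtree of the tree from Lemma 4.

Let the length of a pair of nodes be the number of members of $\mathcal B$ containing both. The length of a tree on $T$ is at most $\sum_{Z\in\mathcal B}(|Z|-1)$, with equality exactly when all members are subtrees. So they are all subtrees of a longest spanning tree $H$, which we compute.

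Suppose that a solid set $X$ is not a subtree of $H$. Then the path between some two nodes of $X$ passes through a node $v\notin X$. The block of $T-v$ containing $X$ contains both ends of this path but not $v$, although it is a subtree. This is impossible, so $H$ is universal by Theorem 1. □

## 5 Flow Network

Let $H_S$ and $H_T$ be arbitrary trees on $S$ and $T$. Call the $S$–$S$ and $T$–$T$ arcs *inner*. The *path* of an inner arc is the path between its ends in the tree of its side.

The network $N(H_S,H_T)$ has a hub $o$, the nodes of $G$, a node for each tree edge, and a node $p_a$ for each inner arc $a$. Each half of it is a variant of the network of [6]. Its arcs are listed below. Unless stated otherwise, an arc has lower bound 0, cost 0, and infinite capacity.

(N1) There are arcs $(o,u)$ for $u\in S$ and $(v,o)$ for $v\in T$, with lower bound $k$.

(N2) Each $a=(u,v)\in AG$ has an *image* of capacity $c(a)$ and cost $w(a)$. The image is $(u,v)$ for an $S$–$T$ arc, $(u,p_a)$ for an $S$–$S$ arc, and $(p_a,v)$ for a $T$–$T$ arc.

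(N3) There are arcs $(e,o)$ for the edges $e$ of $H_S$ and $(o,e)$ for the edges $e$ of $H_T$, with capacity $k$.

(N4) For each inner arc $a$ and each edge $e$ of its path, there is an arc $(p_a,e)$ if $a$ lies in $S$, and an arc $(e,p_a)$ if $a$ lies in $T$.

The arcs (N4) can be compressed. Root $H_T$, and for each $j\ge1$ create a node for every upward path of $2^j$ edges. This node receives arcs from the nodes of the two halves of its path. Every path in $H_T$ is a union of at most four, possibly overlapping, upward paths whose lengths are powers of two. So four arcs into $p_a$ make it reachable, through the new nodes, from exactly the required edges. Treat $H_S$ symmetrically. The resulting equivalent network has $O(m+n\log n)$ arcs and is built in $O(m\log n)$ time.

The *projection* of a circulation is the vector on $AG$ given by its values on the images.

**Lemma 9** *A vector $x$ with $0\le x\le c$ is the projection of a feasible circulation if and only if*

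$$
x(\delta(v))\ge k\ \text{ for each node } v,\qquad x(\gamma(X))\le k(|X|-1)\ \text{ for each subtree } X. \tag{5.1}
$$

*Every such $x$ satisfies $x(\delta(X))\ge k$ for all subtrees $X$. If* (kBB) *is feasible, then some optimal solution satisfies* (5.1).

*Proof* The first condition expresses the lower bounds (N1). The rest of the network requires that the value of each inner arc be distributed over the edges of its path, with at most $k$ units per edge.

The paths of the arcs inside a subtree $X$ use only its $|X|-1$ edges, so the second condition is necessary. Conversely, let $E$ be a set of inner arcs, and let $X_1,\dots,X_q$ be the node sets of the components of the union of their paths. Then

$$
x(E)\le\sum_jx(\gamma(X_j))\le k\sum_j(|X_j|-1),
$$

and the right-hand side is the total capacity of the edges in that union. By the capacitated form of Hall's theorem, the distribution exists.

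For a subtree $X$, (5.1) gives $x(\delta(X))=\sum_{v\in X}x(\delta(v))-x(\gamma(X))\ge k$.

Finally, take an optimal solution and contract $S$ into a root. By (F1) the solution contains $k$ disjoint spanning arborescences. Discard the copies of $T$–$T$ arcs that they do not use, and treat $S$ symmetrically. The solution stays optimal. Its inner arcs now form a union of $k$ forests, so (5.1) holds. □

**Theorem 3** *Let $H_S$ and $H_T$ be universal. For every choice of the $S$–$T$ arcs, with non-negative integer weights and capacities, the network $N(H_S,H_T)$ has a feasible circulation if and only if* (kBB) *is feasible. In that case the minimum cost equals the minimum weight. Moreover, every integer minimum cost circulation agrees on the $S$–$T$ arcs with an optimal $k$-fold bibranching.*

*Proof* If (kBB) is feasible, Lemma 9 gives a circulation whose cost is the minimum weight.

Conversely, a feasible network has an integer minimum cost circulation. Let $x$ be the projection of any such circulation, and let $r$ be the supply that its $S$–$T$ part gives to $T$. By Lemma 9, the weight of $x$ on the $T$–$T$ arcs is at least $f_H(r)=f(r)$, where $H=H_T$. Replace this part of $x$ by an integer vector attaining $f(r)$, and do the same in $S$. The result is a $k$-fold bibranching of weight at most $w(x)$ with the same $S$–$T$ part. □

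**Corollary 1** *Let $H_T$ be universal, and keep only the hub and the half of the network that belongs to $T$. For every integer supply $r$, the value $f(r)$ is the minimum cost of a circulation in this network when each arc $(v,o)$ has lower bound $\max(k-r(v),0)$.*

*Proof* As in Lemma 9, the projections are the vectors $0\le x\le c$ that satisfy $x(\delta(v))\ge k-r(v)$ for all $v$ and the second condition of (5.1). They obey $x(\delta(X))+r(X)\ge k$ on all subtrees, so their weight is at least $f(r)$. If $f(r)$ is finite, then $x_T^r$ avoids the spare arcs, has weight $f(r)$, and is such a projection by Lemma 1. □

## 6 Algorithm

For a single instance, it is enough to have trees that suit its optimal solution. We find them by the sampling method of [6, 19], using three subroutines.

(A1) [17] An integer minimum cost circulation in a network with $M$ arcs, and with integer bounds and costs of magnitude at most $C$, can be found in $M^{1+o(1)}\log^{O(1)}C$ time.

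(A2) [8] In $O(M\log M)$ time, a fractional circulation can be rounded to a random integer circulation that rounds each value up or down and preserves its expectation.

(A3) [16] Two arc-disjoint spanning arborescences with a given root, if they exist, can be found in $O(m\log m)$ time.

A *$T$-cover* is the arc set of a spanning arborescence of $G$ with $S$ contracted into the root. An *$S$-cover* is defined symmetrically. If either does not exist, (kBB) is infeasible.

The algorithm starts by choosing one cover of each kind. It adds a parallel copy of each of their arcs, with capacity $k$ and weight $kmW+1$. The copies form the initial covers $B_0^S$ and $B_0^T$. The new instance is feasible, and its optima avoid the copies exactly when the original instance is feasible. From now on $m$ counts the copies too.

Next, the algorithm isolates the optimum, as in [10, 11]. Put $R:=2km^2$, draw independent uniform numbers $\xi(a)\in\{1,\dots,R\}$, and replace $w$ by $(kmR+1)w+\xi$. Every new optimum is an old one.

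With the other numbers fixed, the optimal value is a concave piecewise linear function of $\xi(a)$ with slopes in $\{0,\dots,k\}$. Outside its at most $k$ breakpoints, all optima agree on $a$. Hence, with probability at least $1-1/(2m)$, program (2.1) has a unique optimum $x^*$.

Let $\bar x_0$ equal $k$ on the added copies and 0 elsewhere, and put

$$
l:=\lceil\log_2(4m^3w(\bar x_0))\rceil=O(\log(mkW)).
$$

Round $i=0,\dots,l$ consists of the following steps.

1. Ignore the directions of the inner arcs of $B_i^S$ and $B_i^T$, and extend the two resulting forests arbitrarily to trees $H_S$ and $H_T$.
2. Find an integer minimum cost circulation $g$ in $N(H_S,H_T)$, with projection $y_i$. If $i=l$, stop with the answer $y_l$, or report infeasibility if $y_l$ uses an added copy.
3. Round $g/k$ by (A2), and let $z$ be the projection of the result.
4. Find two disjoint $T$-covers in the multiset $\chi^{B_i^T}+z$ by (A3). Let $B_{i+1}^T$ be one of them, chosen uniformly. Obtain $B_{i+1}^S$ in the same way.

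**Lemma 10** *Every round can be carried out. If $B_i^T$ covers $X\subseteq T$ exactly once, then $X$ is a subtree of $H_T$. Conditionally on the earlier rounds,*

$$
\mathbb E\,\chi^{B_{i+1}^T}\le\tfrac12\bigl(\chi^{B_i^T}+y_i/k\bigr).
$$

*The same statements hold for $S$.*

*Proof* The circulation $g$ exists by Lemma 9. If only one arc of $B_i^T$ enters $X$, then all nodes of $X$ are reached from its head by paths of $B_i^T$ inside $X$. So $X$ is a subtree.

The rounded circulation is feasible for the network built with $k=1$ and $c=1$. By Lemma 9, $z$ covers every subtree. Hence $\chi^{B_i^T}+z$ covers every non-empty subset of $T$ at least twice, and the two covers exist by (F1). The inequality follows from $\mathbb E\,z=y_i/k$. □

**Lemma 11** *If* (2.1) *has a unique optimum $x^*$, then $y_l=x^*$ with probability at least $1-1/(2m)$.*

*Proof* Define $\bar x_{i+1}:=(\bar x_i+\mathbb E\,y_i)/2$. By Lemma 10 and induction, $\bar x_i$ dominates both $k\,\mathbb E\,\chi^{B_i^S}$ and $k\,\mathbb E\,\chi^{B_i^T}$. Also $\bar x_i\le c$, so $\bar x_i$ is feasible for (2.1). Lemma 9 gives $w(y_i)\le w(x^*)$, and therefore

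$$
w(\bar x_l)-w(x^*)\le2^{-l}w(\bar x_0)\le\varepsilon:=\frac1{4m^3}.
$$

Write $\bar x_l$ as a convex combination of vertices. By (F2), each vertex other than $x^*$ has weight at least $w(x^*)+1$. So the coefficients of these vertices add up to at most $\varepsilon$.

Call a set $X$ *tight* if $x^*(\delta(X))=k$. For a tight $X\subseteq T$,

$$
k\,\mathbb E\,|B_l^T\cap\delta(X)|\le\bar x_l(\delta(X))\le k+\varepsilon km.
$$

The cover $B_l^T$ always enters $X$, so it does so more than once with probability at most $\varepsilon m$.

Choose at most $m$ tight subsets of $T$ whose vectors $\chi^{\delta(X)}$ span those of all tight subsets of $T$. If $B_l^T$ covers each chosen set once, then $k\chi^{B_l^T}-x^*$ is orthogonal to this span. In that case $B_l^T$ covers every tight subset of $T$ exactly once. The same applies to $S$. Thus, with probability at least $1-2\varepsilon m^2=1-1/(2m)$, all tight sets are subtrees in the last round.

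In this event $y_l$ satisfies the constraints of all tight sets, by Lemma 9. Then $x^*+\lambda(y_l-x^*)$ is feasible for small $\lambda>0$, and its weight is at most $w(x^*)$. Uniqueness gives $y_l=x^*$. □

Infinite capacities in the networks may be replaced by $km$, so all numbers are polynomial in $m$, $k$, and $W$. Together with (A1)–(A3), this yields the following result.

**Theorem 4** *Problem* (kBB) *can be solved, with error probability at most $1/m$, by $O(\log(mkW))$ minimum cost circulation computations in networks with $O(m+n\log n)$ arcs. The total running time is $m^{1+o(1)}\log^{O(1)}(kW)$.*

The output is the multiplicity vector $x$. The bound does not include splitting it into $k$ bibranchings.

## 7 Conclusions

The laminar families that certify optimal $k$-fold bibranchings change with the $S$–$T$ arcs, but they can always be chosen among the subtrees of two fixed trees. Each side can therefore be replaced, once and for all, by a flow network of nearly linear size.

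Our construction of a universal tree solves $O(n^2)$ one-sided programs, and is much slower than the algorithm of Sect. 6. We do not know whether such a tree can be found in almost linear time, even for $k=2$.

The algorithm of Sect. 6 may also err with small probability. We leave open whether (kBB) can be solved deterministically within the same time bound.
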